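# A logarithmic law for the survival of cooperation on hypergraphs

Claude

*Autonomous unpublished manuscript*

### Abstract

**Populations in which everyone has many partners are expected to be well mixed. For the public goods game on hypergraphs of Alvarez-Rodriguez et al., this means that cooperators quickly disappear whenever the reduced synergy factor $r$ is below 1. We determine how far this prediction can fail. Consider $N$ players with random initial strategies, groups of fixed size $g$, and at least $K$ effective partners per player, where $\ln N\ll K\ll N$. Write $b=(g-1)r/(1-r)$ and $\kappa=K/\ln N$. If $1<b\le(1/2-\varepsilon)\ln\kappa$, then with high probability cooperators die out in the predicted time on every such hypergraph. At $b=(4+\varepsilon)\ln\kappa$, they survive for a superpolynomial time on connected regular hypergraphs that we construct. At $b=(4+\varepsilon)\ln K$, they keep a positive fraction of the population for a time $\exp(K^{1-o(1)})$. The largest possible shift of the survival threshold below $r=1$ is therefore of order $1/\ln\kappa$. For pairwise games on regular multigraphs with $K=N^{1-o(1)}$, the constant 4 is optimal.**

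## Introduction

Cooperators can resist exploitation when they meet each other more often than chance would dictate. A sparse network provides such assortment, and this protection weakens as the number of partners grows. The best-known expression of this fact is the rule of Ohtsuki et al., which requires the benefit-to-cost ratio to exceed the degree [1]. How quickly the protection must vanish is a basic question for any model of cooperation.

Alvarez-Rodriguez et al. [2] introduced a public goods game in which groups are the hyperlinks of a hypergraph and players imitate the most successful member of a group. Their mean-field analysis places the transition at reduced synergy factor $r=1$ and gives a relaxation time logarithmic in the population size. They argue that this description applies in the absence of hyperdegree correlations. In their simulations, the transition approaches $r=1$ as hyperlinks are added.

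Much subsequent theory concerns the fixation of a rare mutant under weak selection. It extends the results for graphs [1,3] to hypergraphs and to group-based update rules [4–6], but does not cover the dynamics of [2], where no strategy is copied without a payoff advantage. The closest rigorous results are the mean-field theorems of Sridhar and Kar [7] for graphs and of Keliger and Horváth [8] for hypergraphs. The latter bound the error on a fixed time interval by a constant times the square root of the largest interaction weight. That constant grows with the interval, so the bound does not decide what happens near $r=1$, where the relaxation time diverges.

Here we find the order of the largest possible shift of the survival threshold, for uniform hypergraphs of fixed group size and random initial strategies. With $K$ effective partners per player and $\ln N\ll K\ll N$, it is $1/\ln(K/\ln N)$. This is much larger than the sampling fluctuations, which have size $K^{-1/2}$. We first prove an extinction theorem that needs no assumption on hyperdegrees or their correlations. Next, we match it up to a constant factor with hypergraphs in which all hyperdegrees are equal. Lastly, we find the exact constant for pairwise games on regular multigraphs with $K=N^{1-o(1)}$.

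The construction combines two ideas with precedents. Nonlocal interactions can destabilise homogeneous states of evolutionary games [9,10]. Also, players who out-earn all their neighbours keep their strategies and can sustain cooperation elsewhere [11]. Floría et al. [12] proved this for hubs with accumulated payoffs and a prepared initial state. In our setting, payoffs are averaged, there are no hubs, and the protected players emerge from a random initial state.

## Results

### Game Implementation

Let $H$ be a hypergraph with $N$ nodes, none isolated, whose hyperlinks all have order $g\ge2$. Put $h=g-1$. Hyperlinks may be repeated, and $H$ is *simple* if they are not. Let $k_i$ be the hyperdegree of $i$, and let $k_{ij}$ count the hyperlinks containing two distinct nodes $i,j$. We call $H$ *regular* if all $k_i$ are equal. Define

$$P_{ij}=\frac{k_{ij}}{hk_i},\qquad P_{ii}=0,\qquad K(H)=\frac1{\max_{i,j}P_{ij}}.$$

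The matrix $P$ is stochastic, and $K(H)$ is the *effective number of partners*. If any two hyperlinks share at most one node, $K(H)$ is simply the smallest number of co-players of a node.

Write $s_i=1$ for a cooperator and $s_i=0$ for a defector, and put $y=Ps$. In each group, every cooperator pays 1 and every member receives $r$ per cooperator. We consider the social dilemma $1/g<r<1$. The average payoff of $i$ is $rhf_i$, where

$$f_i=y_i-\delta s_i,\qquad \delta=\frac1b,\qquad b=\frac{hr}{1-r}>1.$$

Thus $b$ is the benefit that a contribution gives to others, divided by its net cost.

In the rule of [2], an activated player picks one of its hyperlinks uniformly and finds the member with the highest payoff. It copies that member with probability equal to their payoff difference divided by $\Delta=r(g-2)+1=rh(1+\delta)$. Ties may be broken by any fixed rule.

We activate each player at rate $1+\delta$ in continuous time, so one time unit corresponds to $1+\delta$ time steps of [2]. Player $i$ then copies the best member of each hyperlink $l\ni i$ at rate

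$$\frac1{k_i}\Big(\max_{j\in l}f_j-f_i\Big).\tag{1}$$

Initial strategies are independent fair coin flips, and $x_C(t)$ is the fraction of cooperators. Limits are taken as $N\to\infty$ with $g$ fixed, while $r$ and $K$ may depend on $N$. "With high probability" means with probability tending to 1. Throughout, $\kappa=K/\ln N$, and $x(t)$ solves

$$\dot x=-\delta\varphi(x),\qquad \varphi(x)=x(1-x^{h}),\qquad x(0)=\tfrac12.\tag{2}$$

### Uniform Hypergraphs

Our first result is a lower bound on the ratio $b$ needed for cooperation to survive.

**Theorem 1.** *Fix $g\ge2$ and $\varepsilon>0$. Let $H$ be any $g$-uniform hypergraph with $K(H)\ge K$. Suppose that $\kappa\to\infty$ and*

$$1<b\le(\tfrac12-\varepsilon)\ln\kappa.$$

*With high probability, no defector ever becomes a cooperator, $\sup_t|x_C(t)-x(t)|=o(1)$, and the last cooperator disappears at time $(1+o(1))\,b\ln N$.*

In the time steps of [2], the extinction time is $(1+o(1))\ln N/Q$, where $Q=(1-r)/\Delta$. This proves the relaxation time predicted there throughout the stated range, however heterogeneous or correlated the hyperdegrees are.

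For $g\ge3$, Eq. (2) has a factor $1-x^{g-1}$ where the replicator equation of [2] has $1-x$. The reason is that one defector in a group is enough to provide a model for imitation. The difference does not affect the leading order of the extinction time.

### Regular Hypergraphs

The logarithm in Theorem 1 cannot be improved, even when all hyperdegrees are equal.

**Theorem 2.** *Fix $g\ge2$, $\lambda>4$ and $0<\xi<1/2-2/\lambda$. Suppose that $\kappa\to\infty$ and $K=o(N)$. There are connected regular $g$-uniform hypergraphs $H$ on $(1-o(1))N$ nodes, simple if $g\ge3$, with $K(H)\ge K$ and the following properties.*

*(a) If $\lambda\ln K\le b\le K^{1/10}$, then with high probability $x_C(t)\ge\xi/5$ for all $t\le\exp(K/b^5)$.*

*(b) If $\lambda\ln\kappa\le b\le\kappa^{1/10}$, then with high probability there are at least $\xi K$ cooperators for all $t\le\exp(K/b^5)$.*

In both cases the time is at least $N^{\sqrt\kappa}$, which is superpolynomial. Hence the smallest $b>1$ at which some hypergraph sustains cooperators for a superpolynomial time lies between $(1/2-o(1))\ln\kappa$ and $(4+o(1))\ln\kappa$. Since $1-r=h/(h+b)$, the corresponding synergy factor $r^*$ satisfies

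$$\Big(\frac14-o(1)\Big)\frac{g-1}{\ln\kappa}\le1-r^*\le(2+o(1))\frac{g-1}{\ln\kappa}.\tag{3}$$

For example, take $K=N/\ln N$ and $b=5\ln N$. The mean-field prediction is extinction in time $O(\ln^2N)$. On our hypergraphs, a positive fraction cooperates for a time $\exp(N^{1-o(1)})$.

The hypergraphs consist of modules, each with $\Theta(K)$ nodes in three classes: a large *sea* $S$, a small *bridge* $B$, and a still smaller set $A$ of *anchors*. Bridge players divide their interactions almost equally between the bridge and the sea. Anchors play only with bridge players.

The mechanism is as follows. Suppose that the bridge happens to be more cooperative than the sea by an amount $w$. Its members then have a payoff advantage of about $w/2$, which slows their conversion in half of their groups. Consequently $\dot w\approx\varphi w/4$. By Eq. (2), $\int\varphi\,dt=b/2$, so the initial fluctuation $K^{-1/2}$ can grow by a factor $e^{b/8}$.

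When $b$ exceeds $4\ln K$, this advantage outgrows the cost of cooperation before cooperators become rare. The anchors, who see only the bridge, then out-earn all their partners and stop changing strategy. Their cooperators replenish the bridge, and the bridge replenishes the sea. The sea stays slightly less cooperative than the bridge, which preserves the anchors' advantage.

### Pairwise Interactions

For $g=2$, the homogeneous state is destabilised by the operator $\varphi(x)(P-P^2)$. On a regular graph, its eigenvalues are at most $\varphi(x)/4$, which is the growth rate of our construction. This leads to an exact constant.

**Theorem 3.** *Fix $0<\varepsilon<4$. Let $g=2$, and let $H$ be regular, possibly with repeated links, with $K(H)=N^{1-o(1)}$. If $1<b\le(4-\varepsilon)\ln N$, all the conclusions of Theorem 1 hold.*

Together with Theorem 2(a), this shows that the optimal survival threshold in this class is

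$$b^*=(4+o(1))\ln N,\qquad 1-r^*=\frac{1+o(1)}{4\ln N}.$$

## Discussion

The extinction predicted in [2] for each fixed $1/g<r<1$ occurs on all uniform hypergraphs with $K\gg\ln N$, without any condition on hyperdegree correlations. However, the survival threshold can approach $r=1$ logarithmically slowly, even on regular hypergraphs. Equation (3) shows that it cannot approach more slowly than that.

Our results have several limitations. Theorem 2 concerns long-lived coexistence and makes no claim about which strategy eventually fixes. It is asymptotic, and its modules are too large to describe simulations with $N=1000$. The theorems do not cover mixed group sizes or the regime $K=O(\ln N)$, which includes random hypergraphs at the connectivity threshold. Finally, outside the setting of Theorem 3, the optimal constant between $1/2$ and $4$ remains open.

## Methods

**Modules:** Fix a small $\eta>0$ such that $1/\eta$ is an even integer, and put $p=\eta^3$. Constants in $O_\eta(\cdot)$ and $\Theta_\eta(\cdot)$ may depend on $\eta$, whereas those in $O(\cdot)$ may not. For $m$ a large power of $g$, take

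$$|A|=gm,\qquad |B|=\frac hp|A|,\qquad |S|=\frac h{2p}|B|,$$

and let $n$ be the total number of nodes. There are four types of hyperlink. The table gives the intended share of each type among the hyperlinks of a node.

| Type | Members | Node in $A$ | Node in $B$ | Node in $S$ |
|---|---|---|---|---|
| $AB$ | one from $A$, $h$ from $B$ | $1$ | $p$ | $0$ |
| $BB$ | $g$ from $B$ | $0$ | $1/2-p$ | $0$ |
| $BS$ | one from $B$, $h$ from $S$ | $0$ | $1/2$ | $p$ |
| $SS$ | $g$ from $S$ | $0$ | $0$ | $1-p$ |

Let $x_A,x_B,x_S$ be the fractions of cooperators in the classes, and write

$$z=x_S,\qquad w=x_B-x_S,\qquad v=x_A-x_B.$$

We construct connected regular modules with hyperdegree $\Theta_\eta(n^h)$, with $P_{ij}=O_\eta(1/n)$, and with three further properties.

- **(H1)** The shares in the table hold at every node up to $O_\eta(1/n)$. Anchors belong only to $AB$ hyperlinks.
- **(H2)** In every configuration, each node $i$ of a class $V$ has $y_i=Y_V+O_\eta(1/n)$, where
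$$Y_A=x_B,\qquad Y_B=x_B-\frac w2+\frac{pv}h,\qquad Y_S=x_S+\frac{pw}h.$$
- **(H3)** In every configuration, choose a uniform hyperlink of a given type and list members of the same class in random order. The joint law of their strategies is within $O_\eta(\sqrt{\ln n/n})$ of that of independent samples from their classes.

**Modules for $g=2$:** Join all pairs of types $AB,BB,BS,SS$, with respective integer multiplicities

$$p^{-2},\qquad(\tfrac12-p)p^{-2},\qquad p^{-1},\qquad2(1-p)p^{-1}.$$

Anchors have degree $|B|/p^2$. Nodes of $B$ and $S$ fall short of this by the $BB$ and $SS$ multiplicities, respectively. Add that many copies of a perfect matching inside each of these two classes. The required properties follow directly.

**Modules for $g\ge3$:** Let $\Gamma$ be the direct power of $\mathbb Z_g$ of order $m$. Identify each class $V$ with $\Gamma\times\{1,\dots,|V|/m\}$, and call the first coordinate the *label*. Put $k_0=\frac12\binom{|B|}{h}$.

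For each type, let $\rho$ be the fraction of all possible hyperlinks needed to give nodes, on average, their tabulated shares of $k_0$. By double counting, the class sizes make the two requirements on each mixed type agree. Each $\rho$ tends to a constant in $(0,1/2]$.

Choose $I\subset\Gamma$ of size $\lfloor\rho m\rfloor$ such that every nontrivial character $\chi$ satisfies

$$\big|\mathbb E_{q\in I}\chi(q)\big|=O_\eta\big(\sqrt{\ln m/m}\big).\tag{4}$$

A random subset works, by Hoeffding's inequality for sampling without replacement [13] and a union bound. Include a hyperlink of this type exactly when its labels sum to an element of $I$.

Once $g-1$ members are fixed, a fraction $\rho+O_\eta(1/n)$ of the choices for the last member is allowed. Since $g\ge3$, the number of hyperlinks of this type through any node or pair is therefore $\rho+O_\eta(1/n)$ times its value in the complete family. This proves (H1), (H2) and the bound on $P_{ij}$.

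For (H3), prescribe a strategy for each position $j$. Let $F_j(q)$ be the fraction of nodes using that strategy among those with label $q$ in the relevant class. For independent uniform labels, Fourier inversion gives

$$\mathbb E\Big[\prod_{j=1}^gF_j(q_j)\ \Big|\ \sum_jq_j\in I\Big]=\sum_\chi\mathbb E_{q\in I}\chi(q)\prod_{j=1}^g\widehat F_j(\chi).$$

The trivial character gives the product law. By Parseval's identity, $\sum_\chi|\widehat F_1\widehat F_2|\le1$, so Eq. (4) bounds the sum of the other terms. Excluding repeated nodes costs $O_\eta(1/n)$.

It remains to make the module regular. Translating all labels by a common element preserves sums of $g$ labels. Hence hyperdegrees are constant on each class, and the three values differ by $O_\eta(n^{g-2})$. Inside $V=B$ or $V=S$, each tuple $(q_1,\dots,q_g)$ with $q_1=0$ defines a perfect matching with hyperlinks

$$\{(q_1+q,\,gj+1),\dots,(q_g+q,\,gj+g)\},\qquad q\in\Gamma,\quad0\le j<\frac{|V|}{gm}.$$

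These matchings are disjoint. Each is entirely present or entirely absent, and there are $\Theta_\eta(n^{g-1})$ of each kind. Add or delete $O_\eta(n^{g-2})$ of them to match the hyperdegree of the anchors. This changes a fraction $O_\eta(1/n)$ of each node's hyperlinks, so all estimates remain valid. The module is simple, and its $AB$ and $BS$ hyperlinks connect it.

**Joining the modules:** Take $\lfloor N/n\rfloor$ copies. In copy $j$, choose an $SS$ hyperlink and one of its members $i_j$. Replace $i_j$ in that hyperlink by $i_{j+1}$, cyclically. The resulting hypergraph $H$ is connected and regular, is simple for $g\ge3$, and still satisfies (H1)–(H3). Since $K(H)=\Theta_\eta(n)$, we can choose $m$ so that $K(H)\ge K$ and $K\le n=O_\eta(K)$.

**Concentration inequalities:** We use two standard bounds. McDiarmid's inequality [14] concerns a function $X$ of independent variables. If changing the $j$th variable changes $X$ by at most $c_j$, then

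$$\Pr(|X-\mathbb EX|\ge a)\le2\exp\Big(-2a^2\Big/\sum_jc_j^2\Big).$$

Freedman's inequality, in its continuous-time form [15], concerns a martingale $M$ with jumps at most $c$ in absolute value and predictable quadratic variation at most $V$. It states that

$$\Pr\Big(\sup_t|M(t)-M(0)|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2V+2ca/3}\Big).$$

## Appendix

### Extinction on Uniform Hypergraphs

#### Relaxation Time

If $\max_iy_i-\min_iy_i<\delta$, every defector out-earns every cooperator. No defector can then switch, and a cooperator $j$ switches at rate

$$d_j=\frac1{k_j}\sum_{\substack{l\ni j\\ l\setminus\{j\}\text{ contains a defector}}}\Big(\delta+\max_{i\in l\setminus\{j\}:\,s_i=0}y_i-y_j\Big).\tag{5}$$

Let $\Theta_j$ be the fraction of the hyperlinks of $j$ that appear in this sum. Then $1-y_j\le\Theta_j\le1$. It is convenient to also define $P_{0j}=1/N\le1/K$ and $y_0=x_C$.

Suppose that $\kappa\to\infty$ and $1<b=O(\ln\kappa)$. Put $\theta=\delta/\ln\kappa$, and define $T_0$ by $x(T_0)=\theta$. Equation (2) gives $x(t)\le\frac12e^{-\delta t/2}$ and

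$$T_0=O(b\ln\ln\kappa),\qquad\int_0^\infty x\,dt\le b,\qquad\int_0^\infty\varphi(x)\,dt=\frac b2.\tag{6}$$

**Lemma 4.** *Under these assumptions, suppose that with high probability $|y_i(t)-x(t)|\le\theta/2$ for all $0\le i\le N$ and $t\le T_0$. Then the conclusions of Theorem 1 hold.*

*Proof.* Equation (5) applies until $T_0$. At that time all $y_i\le2\theta<\delta$. This bound persists, because only cooperators can switch while it holds. Both $x_C$ and $x$ therefore remain $o(1)$ after $T_0$.

At time $T_0$, there are between $\theta N/2=N^{1-o(1)}$ and $N$ cooperators. Each subsequently switches at a rate between $(1-2\theta)(\delta-2\theta)$ and $\delta+2\theta$. Both rates are $(1+o(1))\delta$. Comparison with independent exponential lifetimes shows that extinction takes a further time $(1+o(1))b\ln N$. Finally, $T_0=o(b\ln N)$. ∎

#### Proof of Theorem 1

We couple the game to independent players, as in [8], and control the error at all nodes until $T_0$. Give each node a unit Poisson process in the positive quadrant. While Eq. (5) applies, a cooperator $j$ switches at its first point $(t,u)$ with $u\le d_j(t-)$.

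Define $\hat s_j$ from the same initial strategy and the same points, using the rate $d(t)=\delta(1-x(t)^h)$. The variables $\hat s_j(t)$ are independent and have mean $x(t)$. Hats will denote quantities computed from $\hat s$.

Put $a=3/\sqrt\kappa$. With high probability, for all $i,j$ and $t\le T_0$,

$$|\hat y_i-x|\le a,\qquad|\hat\Theta_j-(1-x^h)|\le ha.\tag{7}$$

Indeed, $\sum_jP_{ij}^2\le1/K$, and changing $\hat s_i$ changes $\hat\Theta_j$ by at most $hP_{ji}$. At a fixed time, McDiarmid's inequality gives each bound with $a/2$ in place of $a$, except with probability $2N^{-9/2}$. Apply this on a grid of at most $N$ times between which $x$ drops by at most $a/2$. Monotonicity in time then gives Eq. (7).

Let $E_i(t)$ be the sum of $P_{ij}$ over the nodes $j$ at which $s$ and $\hat s$ have differed by time $t$. Put $E=\max_{0\le i\le N}E_i$. Stop at the first time $\tau$ at which $E+a>\theta/2$, Eq. (7) fails, or $T_0$ is reached. Before $\tau$,

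$$|y_i-x|\le E+a,\qquad|\Theta_j-(1-x^h)|\le h(E+a).$$

Thus Eq. (5) applies and gives

$$|d_j-d|\le\delta h(E+a)+2\Theta_j(E+a)\le2(1-x^h+h\delta)(E+a).$$

A first discrepancy arises at $j$ at rate at most $\hat s_j|d_j-d|$. The compensator of $E_i$ therefore grows at rate at most $\psi(t)(E+a)$, where

$$\psi=2(x+a)(1-x^h+h\delta).$$

By Eq. (6), for large $N$,

$$\int_0^{T_0}\psi\,dt\le b+2h+2gaT_0\le b+2g.$$

In particular, the stopped compensator is at most $\theta(b+2g)/2\le1$. The martingale part of $E_i$ thus has jumps and predictable quadratic variation at most $1/K$. By Freedman's inequality, it exceeds $a$ with probability at most $2N^{-3}$.

With high probability, for all $t\le\tau$, we obtain

$$E(t)+a\le2a+\int_0^t\psi\,(E+a)\,dt'.$$

Gronwall's inequality gives $E+a\le2ae^{b+2g}=O(\kappa^{-\varepsilon})=o(\theta)$. Hence $\tau=T_0$ with high probability, and Lemma 4 applies. ∎

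### Persistence on Regular Hypergraphs

Fix $\xi'$ with $\xi<\xi'<1/2-2/\lambda$. We take $\eta$ sufficiently small in terms of $g,\lambda,\xi,\xi'$, and then let $N\to\infty$. Put $\Lambda=\eta^{-2}$.

We study one module, with an initial fluctuation of size at least $\omega$. The assumptions are

$$K^{-1/10}\le\delta=o(1),\qquad n^{-1/2}\le\omega\le\delta,$$

$$\delta\sqrt{\ln n/n}=o(\omega),\qquad4\delta\ln(1/\omega)\le2/\lambda+o(1).\tag{8}$$

#### Dynamics of a Module

Write $\varphi=\varphi(z)$ and $\mu=\min(w/2,\delta)$, and define

$$\alpha=Y_A-Y_B=\frac w2-\frac{pv}h,\qquad\beta=Y_B-Y_S=\frac w2+\frac{p(v-w)}h.$$

If $|v|\le2\Lambda w$, both equal $(1+O(\eta))w/2$. Let $G_V$ be the drift of $x_V$ in the current configuration.

**Lemma 5.** *Assume (8). Uniformly over configurations with $w\ge\omega/2$, $|v|\le2\Lambda w$ and $|v|+w\le\delta^{1/3}$,*

$$\begin{aligned}
G_A&=-\delta\varphi+\varphi\mu+O(\eta\mu),\\
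G_B&=-\delta\varphi+\tfrac12\varphi\mu+pv\alpha+O(\eta\mu),\\
G_S&=-\delta\varphi+pw\beta+O(\eta\mu).
\end{aligned}$$

*If also $w\ge3\delta$, no anchor can switch.*

*Proof.* By Eq. (1), $G_V$ is the mean of $(s_j-s_i)(f_j-f_i)$, where $i$ is uniform in $V$ and $j$ is the best member of a uniform hyperlink of $i$.

We first dispose of the small errors. Those from (H1) and (H2) are $O_\eta(1/n)$. Applying (H3) to a rate of size $O(\delta)$ costs $O_\eta(\delta\sqrt{\ln n/n})$. Replacing a class frequency by $z$ in such a term costs $O(\delta(|v|+w))$. All three errors are $o(\mu)$.

In a mixed hyperlink, call the member of the higher class the *lone member*, with the classes ordered $A>B>S$. Its advantage in $Y$ is $\gamma=\alpha$ for type $AB$ and $\gamma=\beta$ for type $BS$. Both $\gamma$ and $\delta$ are much larger than $1/n$. There are three cases.

*The hyperlink lies within one class.* Only a cooperator can switch. It does so at rate $\delta+O_\eta(1/n)$ if some other member defects. The mean contribution is $-\delta\varphi+o(\mu)$.

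*Player $i$ is the lone member.* If it defects, it is the best member. If it cooperates and another member defects, it switches at rate $\delta-\min(\gamma,\delta)+O_\eta(1/n)$. The mean contribution is

$$-\delta\varphi+\varphi\min(\gamma,\delta)+o(\mu)=-\delta\varphi+\varphi\mu+O(\eta\mu).$$

*Player $i$ is one of the other $h$ members.* If $\gamma\le\delta/2$, all defectors in the hyperlink out-earn all its cooperators. A cooperator $i$ then switches at rate $\delta+O(\gamma)$ whenever a defector is present, and $\gamma=O(\mu)$.

If $\gamma>\delta/2$, then $\delta=O(\mu)$, and the contribution is $(s_{\rm lone}-s_i)\gamma+O(\delta)$. For $\gamma\le2\delta$, this holds because all terms are $O(\delta)$. For $\gamma>2\delta$, it holds because the lone member is the best. Averaging by (H3) costs $O_\eta(\sqrt{\ln n/n})=o(\delta)$. For either range of $\gamma$, the mean contribution is therefore

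$$-\delta\varphi+(x_{\rm lone}-x_V)\gamma+O(\mu),$$

where $x_{\rm lone}$ is the frequency in the lone member's class.

This last case has weight $p\le\eta$. Adding the contributions with the tabulated weights proves the three formulas. If $w\ge3\delta$, then $\alpha\ge1.4\delta$ for small $\eta$. Every anchor is then strictly the best member of each of its hyperlinks. ∎

#### Survival of a Module

Call a module *primed* if its initial state satisfies

$$\omega\le w\le\delta,\qquad0\le v\le\Lambda w,\qquad|z-\tfrac12|\le\delta.$$

**Lemma 6.** *Assume (8). Condition on any initial configuration of $H$ in which a given module is primed. With probability $1-o(1)$, uniformly in that configuration, its three class frequencies remain at least $\xi$ until $T=\exp(K\delta^5)$.*

*Proof. Step 1: controlling the noise.* Let $\sigma$ be the first time at which $|v|+|w|>\delta^{1/3}$. Before $\sigma$, every node of the module switches at rate $O(\delta^{1/3})$, by (H1) and (H2). Consider the martingales

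$$M_V(t)=x_V(t\wedge\sigma)-x_V(0)-\int_0^{t\wedge\sigma}G_V\,dt'.$$

Their jumps are $O_\eta(1/n)$, and their predictable quadratic variations grow at rate $O_\eta(\delta^{1/3}/n)$.

Put $T_1=\lceil\delta^{-2}\rceil$. For integers $j\ge0$, set $\zeta_j=\delta^{1/9}\omega$ if $j<T_1$, and $\zeta_j=\delta^2$ otherwise. We require

$$\sup_{j\le t\le j+1}|M_V(t)-M_V(j)|\le\zeta_j\quad\text{for all }j\le T\text{ and all }V.\tag{9}$$

By Freedman's inequality and $n\omega^2\ge1$, this fails with probability at most

$$6T_1\exp(-c\delta^{-1/9})+6(T+1)\exp(-cn\delta^{11/3})=o(1),$$

where $c>0$ is independent of $N$. From now on, assume Eq. (9).

Let $\widetilde M_V$ interpolate $M_V$ linearly between integer times. Up to $\sigma$, the smoothed frequency

$$\tilde x_V=x_V-M_V+\widetilde M_V$$

is continuous and piecewise linear. On $[j,j+1)$, it is within $2\zeta_j$ of $x_V$, and its right derivative is within $\zeta_j$ of $G_V$. In the rest of the proof, $z,w,v,\alpha,\beta,\mu,\varphi$ are computed from the smoothed frequencies.

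*Step 2: a trapping region.* Put $C_\eta=3(\Lambda+1)/\sqrt p$. The smoothed path starts in the region

$$\mathcal R=\{w\ge\omega,\quad0\le v\le\Lambda w,\quad v+w\le C_\eta\sqrt\delta,\quad\xi\le z\le\tfrac23\},$$

on which $\varphi\ge\xi/3$.

Consider a time $t\le T\wedge\sigma$ at which the path lies in $\mathcal R$ and

$$t<T_1\quad\text{or}\quad w\ge4\delta.\tag{10}$$

Then $\zeta_{\lfloor t\rfloor}=o(\mu)$. The true frequencies satisfy the hypotheses of Lemma 5 strictly, so in particular $t<\sigma$. The right derivatives obey

$$\begin{aligned}
\dot z&=-(1+O(\eta))\delta\varphi+pw\beta,\\
\dot w&=(1+O(\eta))\tfrac12\varphi\mu+pv\alpha-pw\beta,\\
\dot v&=(1+O(\eta))\tfrac12\varphi\mu-pv\alpha.
\end{aligned}\tag{11}$$

We check the four faces of $\mathcal R$ that involve $v$ and $w$.

- Whenever $w\le4\delta$, and in particular at $w=\omega$, we have $pw\beta=o(\mu)$. Hence
$$\dot w\ge(1-O(\eta))\tfrac12\varphi\mu>0.\tag{12}$$
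- At $v=0$, we have $\dot v>0$.
- At $v=\Lambda w$,
$$\Lambda\dot w-\dot v=\big(\Lambda-1+O(\eta\Lambda)\big)\tfrac12\varphi\mu+p\Lambda w\big((\Lambda+1)\alpha-\beta\big)>0.$$
- At $v+w=C_\eta\sqrt\delta$, we have $w\ge3\sqrt{\delta/p}$. Therefore $\dot v+\dot w\le2\delta-pw^2/3<0$.

While Eq. (10) holds, the path cannot leave through any of these faces.

Since $\mu\ge w/4$ for $w\le4\delta$, Eq. (12) makes $w$ grow exponentially at a rate bounded below. Unless $z$ first leaves its interval, $w$ reaches $4\delta$ at a time

$$t_1=O(\ln(1/\omega))=O(1/\delta)<T_1.$$

By Eq. (12), it cannot fall below $4\delta$ afterwards. Thus Eq. (10) holds for as long as the path remains in $\mathcal R$.

*Step 3: the level of cooperation.* Before $t_1$, Eq. (11) gives $\dot z=-(1+O(\eta))\delta\varphi<0$. Dividing by Eq. (12), the total decrease of $z$ in this period is at most

$$(1+O(\eta))\int_\omega^{4\delta}\frac{2\delta\,dw}{\min(w/2,\delta)}=(1+O(\eta))\Big(4\delta\ln\frac{2\delta}\omega+4\delta\Big).$$

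By Eq. (8), this is at most $2/\lambda+O(\eta)+o(1)$. For small $\eta$, it follows that $\xi'\le z\le1/2+\delta$ until $t_1$.

After $t_1$, the true difference $x_B-x_S$ is at least $3\delta$. By Lemma 5, the true frequency $x_A$ is then constant. Since $z=\tilde x_A-v-w$, the variable $z$ stays within $O_\eta(\sqrt\delta)$ of $z(t_1)$. It therefore reaches neither $\xi$ nor $2/3$.

The path remains in $\mathcal R$ until $T$, and all true frequencies are at least $\xi'-o(1)\ge\xi$. ∎

#### Proof of Theorem 2

Use the hypergraph constructed in Methods. Different modules are primed independently, and their number tends to infinity.

(a) Take $\omega=n^{-1/2}$, which satisfies Eq. (8). The initial class frequencies are independent and asymptotically normal, with mean $1/2$ and standard deviations $\sigma_V=1/(2\sqrt{|V|})=o(\delta)$. The ratios

$$\frac{\omega}{\sigma_B},\qquad\frac{\sigma_S}{\sigma_B},\qquad\frac{\sigma_B}{\sigma_A},\qquad\frac{\sigma_A}{\Lambda\sigma_B}=\sqrt{h\eta}$$

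are independent of $N$ and tend to zero with $\eta$. Letting $N\to\infty$ and then $\eta\to0$, the probability of being primed therefore tends to the probability that two independent centred normal variables are both positive, namely $1/4$.

For small fixed $\eta$ and large $N$, this probability exceeds $0.24$. With high probability, more than a fraction $0.23$ of the modules are primed. By Lemma 6 and Markov's inequality, only a fraction $o(1)$ of these fail before $T$. Hence $x_C\ge\xi/5$ until $T$.

(b) By passing to subsequences, we may treat two cases separately. If $K>\sqrt N$, then $\ln K=(1+o(1))\ln\kappa$. The choice $\omega=n^{-1/2}$ still satisfies Eq. (8), and the preceding argument gives a surviving module.

If $K\le\sqrt N$, take $\omega=(\kappa\ln\kappa)^{-1/2}=o(\delta)$. Then

$$1\le n\omega^2=\Theta_\eta\Big(\frac{\ln N}{\ln\kappa}\Big),\qquad\delta^2\ln n=O\Big(\frac{\ln N}{\ln^2\kappa}\Big),$$

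so Eq. (8) holds. A module is primed whenever $x_S-\frac12$, $x_B-\frac12$ and $x_A-\frac12$ lie in $[0,\omega]$, $[2\omega,3\omega]$ and $[3\omega,4\omega]$, respectively. By Stirling's formula, this has probability at least $\exp(-O_\eta(n\omega^2))=N^{-o(1)}$.

There are at least $N^{1/2-o(1)}$ modules, so with high probability one is primed. Lemma 6, applied to the first such module, gives at least $\xi n\ge\xi K$ cooperators until $T$. ∎

### Extinction for Pairwise Interactions

#### Proof of Theorem 3

Take $K=K(H)$, and define $\theta$ and $T_0$ as for Lemma 4. The quantities $N/K$, $1/\theta$ and $T_0$ are at most $N^{o(1)}$. Write $\|u\|^2=N^{-1}\sum_iu_i^2$, and let $\circ$ denote the entrywise product. The $N\times N$ matrix $P$ is symmetric and is a contraction in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

Put $e=s-x\mathbf1$ and $u=Pe$. Stop at the first time $\tau$ at which $\|u\|_\infty>N^{-\varepsilon/10}$ or $T_0$ is reached. Before $\tau$, Eq. (5) becomes

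$$d_j=\sum_iP_{ji}(1-s_i)(\delta+u_i-u_j)=\delta(1-x)-W_j,$$

where

$$W=(1-x)(u-Pu)+\delta u-u\circ u+P(e\circ u).\tag{13}$$

In either norm, $W$ is at most five times as large as $u$.

Let $M$ be the martingale part of $s$. Since $\dot x=-\delta x(1-x)$, we can write $e=U+Z$, where

$$\dot U=-\delta(1-x)U+s\circ W,\qquad U(0)=0,$$

$$Z(t)=x(t)\Big(2e(0)+\int_0^t\frac{dM}{x}\Big).$$

We first bound $Z$. Fix a vector $c$ with $0\le c_j\le1/K$ and $\sum_jc_j\le1$. The stopped martingale $c\cdot Z/x$ has jumps at most $1/(K\theta)$ and predictable quadratic variation at most $2T_0/(K\theta^2)$. Apply McDiarmid's inequality to its initial value and Freedman's inequality to its increments. For some $a=N^{-1/2+o(1)}$, independent of $c$, they give

$$\Pr\Big(\sup_{t\le\tau}|c\cdot Z|>a\Big)\le N^{-3}.$$

Use this for the uniform vector, for the rows of $P$, and for the $N^2$ vectors $c_j=KP_{ij}P_{ji'}$. With high probability, throughout $[0,\tau]$, the mean of $Z$ and all entries of $PZ$ are at most $a$ in absolute value. All entries of $P\,\mathrm{diag}(Z)P$ are at most $a/K$ in absolute value, so its operator norm is at most $aN/K$.

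Moreover, $\|U\|_\infty\le5T_0N^{-\varepsilon/10}$. We can thus choose $\nu=N^{-\varepsilon/10+o(1)}$, with $\nu\ge N^{-\varepsilon/10}$, such that

$$\|P\,\mathrm{diag}(e)P\|_{\rm op}\le\nu.\tag{14}$$

Set $R=PU$, so that $u=R+PZ$. Equations (13) and (14) give, with errors measured in $\|\cdot\|$,

$$W=P\big[(1-x)(U-PU)+\delta U\big]+O(\nu\|U\|+a).$$

The vector in brackets has norm at most $3\|U\|$. A second use of Eq. (14) shows that $P(e\circ W)=O(\nu\|U\|+a)$. Since $s=x\mathbf1+e$, we obtain

$$\dot R=\big[\varphi(x)(P-P^2)+\delta xP-\delta(1-x)\mathrm{Id}\big]R+O(\nu\|U\|+a).$$

The matrix in brackets is symmetric. Since $x\le1/2$, its eigenvalues are at most $\varphi(x)/4$. Almost everywhere before $\tau$, therefore,

$$\frac d{dt}\|R\|\le\frac{\varphi(x)}4\|R\|+O(\nu\|U\|+a),\qquad\frac d{dt}\|U\|\le5\|R\|+5a.\tag{15}$$

The quantity $X=\|R\|+\sqrt\nu\,\|U\|$ starts at zero and satisfies

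$$\dot X\le\big(\varphi(x)/4+O(\sqrt\nu)\big)X+O(a).$$

By Eq. (6) and Gronwall's inequality,

$$X\le O(aT_0)\,e^{b/8+o(1)}\le N^{-\varepsilon/8+o(1)}.$$

Integrating the second inequality in Eq. (15) now gives $\|U\|\le N^{-\varepsilon/8+o(1)}$. By Cauchy–Schwarz, for every $0\le i\le N$ and $t\le\tau$,

$$|y_i-x|\le\sqrt{N/K}\,\|U\|+a\le N^{-\varepsilon/8+o(1)}.$$

This is smaller than both $N^{-\varepsilon/10}$ and $\theta/2$. Hence $\tau=T_0$ with high probability, and Lemma 4 completes the proof. ∎

## References

1. H. Ohtsuki, C. Hauert, E. Lieberman and M. A. Nowak. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* 441, 502 (2006).
2. U. Alvarez-Rodriguez, F. Battiston, G. Ferraz de Arruda, Y. Moreno, M. Perc and V. Latora. Evolutionary dynamics of higher-order interactions in social networks. *Nat. Hum. Behav.* 5, 586 (2021); arXiv:2001.10313.
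3. B. Allen et al. Evolutionary dynamics on any population structure. *Nature* 544, 227 (2017).
4. D. Wang et al. Emergence of cooperation promoted by higher-order strategy updates. arXiv:2501.15698 (2025).
5. B. Lin, Q. Yang, X. Zeng, J. Chen, H. Fang and L. Zhou. A unified framework for imitation dynamics on higher-order networks. arXiv:2602.09503 (2026).
6. A. Sheng, A. McAvoy, Y. Tian, S. Zhang, A. Fontan and J. B. Plotkin. Hyperedge approximation for stochastic processes on higher-order networks. arXiv:2605.23444 (2026).
7. A. Sridhar and S. Kar. Mean-field approximations for stochastic population processes with heterogeneous interactions. arXiv:2101.09644 (2021).
8. D. Keliger and I. Horváth. Accuracy criterion for mean field approximations of Markov processes on hypergraphs. arXiv:2201.02041 (2022).
9. S.-H. Hwang, M. Katsoulakis and L. Rey-Bellet. Deterministic equations for stochastic spatial evolutionary games. *Theor. Econ.* 8, 829 (2013).
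10. O. Aydogmus. Discovering the effect of nonlocal payoff calculation on the stability of ESS: spatial patterns of Hawk–Dove game in metapopulations. arXiv:1801.04597 (2018).
11. J. Gómez-Gardeñes, M. Campillo, L. M. Floría and Y. Moreno. Dynamical organization of cooperation in complex topologies. *Phys. Rev. Lett.* 98, 108103 (2007).
12. L. M. Floría, C. Gracia-Lázaro, J. Gómez-Gardeñes and Y. Moreno. Social network reciprocity as a phase transition in evolutionary cooperation. arXiv:0806.4962 (2008).
13. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* 58, 13 (1963).
14. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188 (Cambridge University Press, 1989).
15. G. R. Shorack and J. A. Wellner. *Empirical Processes with Applications to Statistics*, Appendix B (Wiley, 1986).
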